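# Detecting Noisy Bots from a Single Discussion in Unknown, Time-Varying Fringe Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a fringe social network, usernames may last for only one discussion, and who reads whom changes constantly. We show that one discussion can nevertheless reveal every bot. We consider linear opinion dynamics with binary posts, whose unknown weights and external inputs may vary arbitrarily in time but do not react to the posts. The bots hold fixed opinions, which they disguise with memoryless noise of variance bounded below. Suppose that $k$ of the $n$ accounts are independent bots, and that a share at least $\alpha$ of every regular opinion derives from bot posts of the last $H$ rounds. Then a single linear program identifies all bots, with high probability, from the individual posts of $O(kH\alpha^{-2}\log n)$ rounds. For $k,H\ge2$, $n\ge4k$ and $\alpha\le1/2$, this order is optimal, even on static networks. The guarantee extends to nonnegatively correlated bots, with $k$ replaced by at most $k^2$. If $q$ regular agents violate the exposure condition, at most $9q$ accounts are misclassified.

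**Index Terms**—Opinion dynamics, stubborn agents, identification, time-varying networks, sample complexity.

## I. INTRODUCTION

Harmful content is easiest to stop before it leaves the lightly moderated platforms where automated accounts promote it. Ravazzi, Malandrino and Dabbene [1] turned this observation into an identification problem. They model bots as stubborn agents, which may add noise to their posts in order to pass for people, and ask whether the bots can be found without a social graph. Their answer is positive for an observer who follows the same accounts, on the same network, through many discussions.

### A. What Anonymity Leaves to the Observer

The platforms described in [1] call for more. Their usernames are temporary, so records from different discussions may be impossible to link. They have no follower relation, so the influence pattern need not be stable even within a discussion. Moreover, the bots of one campaign are unlikely to hold independent opinions.

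What remains is one thread, in which each post carries a pseudonym. The question of this letter is whether such a thread determines the bots, and how long it must be.

### B. Related Work and Main Contribution

The sparse recovery method of [1] uses order $k\log(n/k)$ discussions on a fixed network, with independent initial opinions. It estimates the influence vector, and so resolves the bots whose influence exceeds the estimation error. Other approaches use an observed interaction graph [2], [3], known stubborn agents [4], or repeated runs of a protocol [5].

From one trajectory, one may try to learn the whole network [6], [7]. The polylogarithmic bound in [7] requires a fixed graph, bounded degrees and weights bounded below. Communities can be recovered without learning the edges [8], [9], but these results concern fixed random graphs.

We determine the order of the observation time needed to identify independent noisy bots from one discussion. The upper bound assumes nothing about degrees, smallest weights, stationarity, initial opinions, or the influence of an individual bot. It holds even if the network is replaced at every round, so that there is no fixed graph to learn. Our data differ from those of [1]: we use the individual posts of one discussion, rather than initial opinions and sampled averages from many.

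The proof has two main ideas. First, the bot set is the unique equilibrium of a zero-sum game whose payoffs record who lags behind whom. Second, a concentration inequality controls these payoffs uniformly over all patterns of information flow.

Several ingredients have precedents. Tracing posts backwards is the classical duality of the voter model [10], [11]. Skew-symmetric lead–lag matrices are used to cluster time series [12], and skew-symmetric games are used to select winners in social choice [13]. Our concentration inequality is proved by Marton's conditioning argument [14]. It is of Hanson–Wright type [15], with an observed energy in place of unknown matrix norms.

## II. MODELING A DISCUSSION IN A FRINGE NETWORK

### A. Opinion Dynamics on a Changing Network

The set $\mathcal V$ of $n$ accounts consists of regular agents $\mathcal R$ and bots $\mathcal S$, with $|\mathcal S|=k\ge1$. In round $t=1,\dots,T$, account $i$ has a latent opinion $x_i(t)\in[-1,1]$ and posts $y_i(t)\in\{-1,1\}$. Only the posts are observed. A regular agent updates by

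$$
x_i(t+1)=Q_{ii}(t)x_i(t)+\sum_{j\ne i}Q_{ij}(t)y_j(t)+\Big(1-\sum_jQ_{ij}(t)\Big)b_i(t). \tag{1}
$$

Here $Q(t)$ is nonnegative with row sums at most one, and $Q_{ss}(t)=1$ for $s\in\mathcal S$. The input $b_i(t)\in[-1,1]$ represents outside news or a prejudice, as in [16]. The matrices, inputs and initial opinions are deterministic, unknown and otherwise arbitrary. A constant row-stochastic $Q$ gives the dynamics of [1].

The bots are partitioned into *botnets*, whose members may coordinate. For a botnet $B$, let $y_B(t)$ be the vector of its posts.

**Assumption 1 (Expressed Opinions):** Given all earlier posts, the regular posts $y_i(t)$ and the vectors $y_B(t)$ are mutually independent, and a regular post $y_i(t)$ has mean $x_i(t)$.

**Assumption 2 (Noisy Bots):** The conditional law of $y_B(t)$ does not depend on earlier posts. There is $\sigma\in(0,1]$ such that, for all $B$, $s\in B$ and $t$,

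$$
\mathbb E\,y_s(t)=x_s,\qquad \operatorname{Cov}\Big(y_s(t),\sum_{s'\in B}y_{s'}(t)\Big)\ge\sigma^2 .
$$

We measure coordination by

$$
\kappa=\sum_B|B|^2\in[k,k^2].
$$

For *independent bots*, every botnet is a singleton. Then $\kappa=k$, and the covariance condition reads $1-x_s^2\ge\sigma^2$. The same variance condition suffices whenever bots are nonnegatively correlated. The opinions $x_s$ may all coincide.

### B. Measuring Exposure to Bots

**Definition 1 (Exposure):** For an integer $1\le H<T$, the exposure of $i\in\mathcal R$ at horizon $H$ is

$$
\alpha_i(H)=\min_{H<t\le T}\big[Q(t-1)\cdots Q(t-H)\mathbf 1_{\mathcal S}\big]_i .
$$

This is the smallest share of the opinion of $i$ that derives from bot posts of the last $H$ rounds, directly or through other users.

**Example 1:** Let the bots post independent fair signs. Let every regular agent have $x_i(1)=0$, $Q_{ii}=1-1/H$ and $Q_{is}=1/(kH)$ for all $s\in\mathcal S$. Then $\alpha_i(H)>1/2$. Yet $x_i(t)$ has mean zero and variance at most $1/(kH)$, so regular posts closely resemble those of the bots.

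Exposure has the following probabilistic meaning. All proofs are in the Appendix.

**Proposition 1 (Lineages):** Under Assumptions 1 and 2, the process can be generated by letting each regular post either copy a randomly chosen earlier post or use a private random sign. These choices and signs are independent across posts and independent of the bot posts.

Call the regular post $(i,t)$, $t>H$, *fresh* if its chain of copies ends at a bot post of one of the rounds $t-H,\dots,t-1$. This event depends only on the choices made in rounds $t-H+1,\dots,t$, and has probability $[Q(t-1)\cdots Q(t-H)\mathbf 1_{\mathcal S}]_i$.

In particular, exposure is nondecreasing in $H$.

## III. BOT DETECTION VIA A LEAD–LAG GAME

### A. An Oracle Test

Let $T>2H$. On the integers modulo $T$, set $h(\tau)=1$ for $\tau=1,\dots,H$, set $h(\tau)=-1$ for $\tau=-1,\dots,-H$, and set $h(\tau)=0$ otherwise. Define

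$$
z_i(u)=\sum_{t=1}^Th(t-u)y_i(t),\qquad K_{ij}=\sum_{u=1}^Tz_i(u)y_j(u). \tag{2}
$$

The matrix $K$ is skew-symmetric, and $K_{ij}$ tends to be positive when $i$ repeats what $j$ has recently said.

An oracle that knew $\mathcal S$ could compute the scores

$$
Z_i=\sum_{s\in\mathcal S}K_{is}.
$$

We will show that a bot has mean score zero, while an agent with exposure $\alpha$ has mean score at least of order $\alpha\sigma^2T$. The fluctuations are of order $\sqrt{\kappa HT}$ on the event that the account is *quiet*, meaning that

$$
\|z_i\|_2^2\le8HT. \tag{3}
$$

With high probability all bots are quiet, so accounts that fail (3) can be declared regular.

### B. Removing the Oracle

The oracle test is circular, since it uses the set it is meant to find. Skew-symmetry resolves this. Restrict $K$ to the set $\mathcal A$ of quiet accounts and consider the linear program

$$
\min_{w\in[0,1]^{\mathcal A}}\ \sum_{i\in\mathcal A}\big(\theta-(Kw)_i\big)_+-\theta\sum_{i\in\mathcal A}w_i . \tag{4}
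$$

It computes an optimal strategy in a game in which two players each nominate a fractional set of accounts. A player gains $\theta$ per nominee and is penalized when those nominees lag behind the opponent's.

**Proposition 2 (Deterministic Recovery):** Let $K$ be any skew-symmetric matrix indexed by $\mathcal A\supseteq\mathcal S$. Let $\theta>0$ and $Z=K\mathbf 1_{\mathcal S}$. Suppose that

1. $Z_i\le\theta/2$ for all $i\in\mathcal S$;
2. $Z_i\ge-\theta$ for all $i\in\mathcal A\setminus\mathcal S$;
3. $Z_i\ge3\theta/2$ for all but at most $q$ indices $i\in\mathcal A\setminus\mathcal S$.

Then every solution $\hat w$ of (4) satisfies $|\{i:\hat w_i>1/2\}\,\triangle\,\mathcal S|\le9q$. If $q=0$, the unique solution is $\mathbf 1_{\mathcal S}$.

No condition is placed on the entries of $K$ between regular agents. This is why their interactions can be arbitrary.

> **Algorithm 1: Lead–Lag Game (LLG)**
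>
> **Data:** posts $y(1),\dots,y(T)$, horizon $H$, threshold $\theta$
>
> **Result:** estimated bot set $\hat{\mathcal S}$
>
> 1. Compute the sequences $z_i$ and the set $\mathcal A$ of accounts satisfying (3).
> 2. Compute $K_{ij}$ for $i,j\in\mathcal A$.
> 3. Find a solution $\hat w$ of (4).
> 4. Return $\hat{\mathcal S}=\{i\in\mathcal A:\hat w_i>1/2\}$.

The cost is $O(n^2T)$ operations plus one linear program with $O(n)$ variables and constraints. Neither $k$ nor the partition into botnets is an input.

## IV. THEORETICAL ANALYSIS OF THE DETECTOR

**Theorem 1:** Let Assumptions 1 and 2 hold. Let $\alpha,\delta\in(0,1]$, let $H\ge1$ be an integer, and suppose that

$$
T\ \ge\ 14400\,\frac{\kappa H}{\alpha^2\sigma^4}\,\log\frac{2n}{\delta}. \tag{5}
$$

Let $q$ be the number of regular agents with $\alpha_i(H)<\alpha$. With probability at least $1-\delta$, LLG with $\theta=\alpha\sigma^2T/5$ returns a set satisfying

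$$
|\hat{\mathcal S}\,\triangle\,\mathcal S|\le9q .
$$

In particular, if every regular agent has exposure at least $\alpha$, then $\hat{\mathcal S}=\mathcal S$ with probability at least $1-\delta$.

**Corollary 1:** Let Assumptions 1 and 2 hold with independent bots. As in [1], let $Q$ be constant and row-stochastic, with a path from every regular agent to a bot. Let $Q^{11}$ be its block on $\mathcal R$, and set $H=\lceil2\|(I-Q^{11})^{-1}\|_\infty\rceil$. Then LLG recovers $\mathcal S$ with probability at least $1-\delta$ from $O(\sigma^{-4}kH\log(2n/\delta))$ rounds.

For independent bots and fixed $\sigma$, no method improves the order of (5).

**Theorem 2:** Let $k,H\ge2$, $n\ge4k$, $0<\alpha\le1/2$ and $0<\delta\le1/4$. Consider the static networks on $n$ accounts that have at most $k$ bots, all posting independent fair signs, and satisfy $[Q^H\mathbf 1_{\mathcal S}]_i\ge\alpha$ for all $i\in\mathcal R$. Any detector that recovers $\mathcal S$ with probability at least $1-\delta$ on all these networks requires

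$$
T\ \ge\ \frac{kH}{320\,\alpha^2}\,\log\frac n\delta .
$$

For $\alpha=1/2$, this holds even if $Q$ is required to be row-stochastic and every bot to have influence centrality at least $1/(2k)$.

As in [1], the influence centrality of a bot $s$ is $\lim_{t\to\infty}n^{-1}\sum_i(Q^t)_{is}$. In the range of Theorem 2, the minimax observation time for independent bots with fixed $\sigma$ is therefore

$$
\Theta\big(kH\alpha^{-2}\log(n/\delta)\big),
$$

for static and time-varying networks alike.

**Remark 1 (Unknown Horizon):** Given $T$ and an upper bound on $\kappa$, one can use the largest $H$ permitted by (5). Exposure is monotone in $H$, so the true time scale need not be known.

**Remark 2 (Unmonitored Users):** If only a subset of the accounts is monitored and it contains $\mathcal S$, Theorem 1 holds with $n$ and $q$ counted within that subset. The proof is unchanged, since it treats each account separately and never uses the observed posts of intermediaries.

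## V. ASSESSMENT ON EXAMPLES

### A. Example 1 (Continued)

For a regular agent $i$ and a bot $s$, Proposition 1 gives $|\mathbb EK_{is}|\le T/k$. For two distinct bots, $K_{ss'}$ has mean zero and variance $2HT$. When $T$ is of order $kH\log n$, the ratio of this signal to this standard deviation is $O(\sqrt{\log n/k})$.

Thus, for $k\gg\log n$, the mean of each entry $K_{is}$ lies far below the noise level. LLG succeeds because it pools these entries over the correct set, without being told that set.

### B. Role of the Assumptions

The covariance condition cannot simply be dropped. Let two bots always post opposite signs, and let a regular agent with $x_i(1)=0$ give each of them weight $1/2$. This agent posts independent fair signs, exactly as a third bot would.

Inputs that react to the posts are excluded for a similar reason. If $x_i(t+1)=\frac12y_s(t)+\frac12b_i(t)$ with $b_i(t)=-y_s(t)$, the agent has exposure $1/2$ but is again indistinguishable from a bot.

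## VI. CONCLUSION

Noise that disguises a bot is inherited, with a delay, by the users it influences. When every regular agent is sufficiently exposed, this delay identifies the bots through one linear program, from one discussion, on an unknown and changing network. For independent bots at a fixed noise level, the observation time has the optimal order.

The constants have not been optimized, and the method has not been tested on data. We do not claim that the dependence on $\sigma$, or on $\kappa$ for coordinated bots, is optimal. Bots with memory, nonbinary posts and intermittent sampling are not covered.

## APPENDIX

### Proof of Proposition 1

Unrolling (1) expresses $x_i(t)$ as a convex combination of earlier posts, the initial opinion and the inputs:

$$
x_i(t)=\sum_{u<t}\sum_{j\ne i}p_{it}(j,u)y_j(u)+p^*_{it}\beta_{it},\qquad p_{it}(j,u)=Q_{ij}(u)\prod_{v=u+1}^{t-1}Q_{ii}(v).
$$

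Here $p^*_{it}=1-\sum_{j,u}p_{it}(j,u)\ge0$, and $\beta_{it}\in[-1,1]$ is deterministic. Let the post $(i,t)$ copy $(j,u)$ with probability $p_{it}(j,u)$, and otherwise use a private sign of mean $\beta_{it}$. This reproduces the conditional laws in Assumption 1.

Fix $t_0=t-H$. For $v\ge t_0$, let $\pi_j(v)$ be the probability that the chain starting at $(j,v)$ ends at a bot post of round $t_0$ or later. Then $\pi(t_0)=\mathbf 1_{\mathcal S}$, and $\pi_s(v)=1$ for bots. For regular $i$,

$$
\pi_i(v)=\sum_{u=t_0}^{v-1}\sum_{j\ne i}p_{iv}(j,u)\pi_j(u).
$$

Hence $\pi(v+1)=Q(v)\pi(v)$, which gives the stated probability. A chain that reaches a regular post of round $t_0$ or earlier cannot be fresh, so only later choices matter. ∎

### Proof of Proposition 2

For $w,v\in[0,1]^{\mathcal A}$, set

$$
f(w,v)=\langle Kw-\theta\mathbf 1,\,w-v\rangle=-v^\top Kw-\theta\mathbf 1^\top(w-v).
$$

The objective in (4) is $\max_vf(w,v)$. The function $f$ is affine in each argument and $f(v,w)=-f(w,v)$. By the minimax theorem, the optimal value is zero. Since $\langle K\xi,\xi\rangle=0$ for $\xi=\hat w-\mathbf 1_{\mathcal S}$,

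$$
0\ge f(\hat w,\mathbf 1_{\mathcal S})=\sum_i(Z_i-\theta)\,\xi_i .
$$

Each index that is exceptional in condition 3 contributes at least $-2\theta$. Every other index contributes at least $\theta|\xi_i|/2$. Thus $\sum|\xi_i|\le4q$ over the nonexceptional indices, and rounding misclassifies at most $8q$ of them. Adding the exceptional indices gives $9q$. If $q=0$, then $\xi=0$. ∎

### Three Lemmas

In Lemmas 1 and 2 we condition on all the choices and private signs of Proposition 1, and write $\mathbb P_*$, $\mathbb E_*$, $\operatorname{Cov}_*$ for the conditional law.

A *cell* $c$ is the vector of posts of one botnet in one round. Denote its round by $u_c$, its size by $g_c\le\sqrt\kappa$, and the sum of its posts by $N_c$. Under $\mathbb P_*$, the cells are independent, and every post is either a constant or a fixed coordinate of a fixed cell.

Both lemmas use the following device. Fix an order $\prec$ on the cells and an event $E$ of positive probability. Put

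$$
\nu=\mathbb P_*(\,\cdot\mid E),\qquad D=\log\big(1/\mathbb P_*(E)\big).
$$

Let $\mathcal F_c$ be generated by the cells preceding $c$. Let $d_c$ be the Kullback–Leibler divergence of the $\nu$-law of $c$ given $\mathcal F_c$ from its $\mathbb P_*$-law. The chain rule and Pinsker's inequality give

$$
\sum_c\mathbb E_\nu d_c=D,\qquad \big|\mathbb E_\nu[\varphi\mid\mathcal F_c]-\mathbb E_*\varphi\big|\le\|\varphi\|_\infty\sqrt{2d_c} \tag{6}
$$

for every function $\varphi$ of the cell $c$.

**Lemma 1:** Fix any account $i$. When $y_i(t)$ is a coordinate of a cell, call that cell $c(t)$. Summing over such $t$,

$$
\mathbb E_*Z_i=\sum_t h(t-u_{c(t)})\operatorname{Cov}_*\big(N_{c(t)},y_i(t)\big). \tag{7}
$$

Moreover, for $r>0$ and either choice of sign,

$$
\mathbb P_*\big(\pm(Z_i-\mathbb E_*Z_i)\ge r,\ i\text{ is quiet}\big)\le\exp\Big(-\frac{r^2}{144\,\kappa HT}\Big). \tag{8}
$$

*Proof:* We have $\sum_uz_i(u)=0$, and the means of the bots are constant in time. Therefore

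$$
Z_i=\sum_c(N_c-\mathbb E_*N_c)\,z_i(u_c).
$$

Independence of the cells now gives (7).

Let $m_c=|\{t:c(t)=c\}|$, so that $\sum_cm_c\le T$. Order the cells by *nonincreasing $m_c$*, regardless of their rounds. Let $E$ be the event in (8), which we may assume has positive probability, and put

$$
\Delta=\sqrt{2D}\,\sqrt{2\kappa HT}.
$$

Write $N_c-\mathbb E_*N_c=e_c+\eta_c$, where $\eta_c=N_c-\mathbb E_\nu[N_c\mid\mathcal F_c]$. By (6), $|e_c|\le g_c\sqrt{2d_c}$. Under $\nu$, the $\eta_c$ are martingale differences with $\mathbb E_\nu\eta_c^2\le g_c^2\le\kappa$.

The expectation $\mathbb E_\nu[\eta_cy_i(t)]$ vanishes if $y_i(t)$ is a constant or if $c(t)\prec c$. Hence $\mathbb E_\nu Z_i=S_1+S_2+S_3$, where

$$
S_1=\mathbb E_\nu\sum_ce_cz_i(u_c),\qquad S_2=\sum_th(t-u_{c(t)})\,\mathbb E_\nu[\eta_{c(t)}y_i(t)],
$$

$$
S_3=\sum_t\mathbb E_\nu[W_t\,y_i(t)],\qquad W_t=\sum_{c\prec c(t)}h(t-u_c)\eta_c .
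$$

As before, sums over $t$ are restricted to rounds for which $c(t)$ is defined.

*First term.* Condition (3) holds $\nu$-almost surely, so

$$
\sum_cg_c^2z_i(u_c)^2=\kappa\|z_i\|_2^2\le8\kappa HT.
$$

The Cauchy–Schwarz inequality and (6) give $|S_1|\le2\Delta$.

*Second term.* For $c=c(t)$, the quantity $\mathbb E_\nu[\eta_cy_i(t)\mid\mathcal F_c]$ is the conditional covariance of $N_c$ and $y_i(t)$. Applying (6) to $N_cy_i(t)$, $N_c$ and $y_i(t)$ shows that it differs from $\operatorname{Cov}_*(N_c,y_i(t))$ by at most $3g_c\sqrt{2d_c}$. Also,

$$
\sum_{t:\,c(t)=c}|h(t-u_c)|\le\min(m_c,2H)\le\sqrt{2Hm_c}.
$$

By (7) and Cauchy–Schwarz,

$$
|S_2-\mathbb E_*Z_i|\le3\sum_c\sqrt{2\kappa Hm_c}\,\sqrt{2\,\mathbb E_\nu d_c}\le3\Delta .
$$

*Third term.* The variable $W_t$ is $\mathcal F_{c(t)}$-measurable and has $\nu$-mean zero. Thus (6) gives

$$
|\mathbb E_\nu[W_ty_i(t)]|=\big|\mathbb E_\nu\big[W_t\big(\mathbb E_\nu[y_i(t)\mid\mathcal F_{c(t)}]-\mathbb E_*y_i(t)\big)\big]\big|\le\sqrt{\mathbb E_\nu W_t^2}\,\sqrt{2\,\mathbb E_\nu d_{c(t)}} .
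$$

Consequently,

$$
|S_3|^2\le\Big(\sum_t\frac{2\,\mathbb E_\nu d_{c(t)}}{m_{c(t)}}\Big)\Big(\sum_tm_{c(t)}\,\mathbb E_\nu W_t^2\Big).
$$

The first factor is at most $2D$. For the second, the chosen order gives $m_{c(t)}\le m_c$ whenever $c\prec c(t)$. By orthogonality of the $\eta_c$,

$$
\sum_tm_{c(t)}\mathbb E_\nu W_t^2\le\kappa\sum_t\sum_{c\prec c(t)}m_c\,h(t-u_c)^2\le2\kappa H\sum_cm_c\le2\kappa HT .
$$

So $|S_3|\le\Delta$.

By the definition of $E$, we conclude that

$$
r\le|\mathbb E_\nu Z_i-\mathbb E_*Z_i|\le6\Delta=12\sqrt{D\kappa HT}.
$$

This is (8). ∎

**Lemma 2:** A bot $s$ fails to be quiet with probability at most $e^{-T/(4H)}$.

*Proof:* Let $E$ be this event, assumed to have positive probability, and order the cells by round. Under $\nu$, write $y_s(t)-x_s=\eta_t+e_t$, where $e_t$ is its conditional mean given the preceding cells. The $\eta_t$ are orthogonal with $\mathbb E_\nu\eta_t^2\le1$. By (6), $\mathbb E_\nu\|e\|_2^2\le2D$.

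The linear map $y_s\mapsto z_s$ annihilates constants. Its columns have squared norm $2H$, and its operator norm is at most $2H$. Therefore

$$
2\sqrt{2HT}\le\mathbb E_\nu\|z_s\|_2\le\sqrt{2HT}+2H\sqrt{2D},
$$

which gives $D\ge T/(4H)$. ∎

**Lemma 3:** Let $T\ge20H$ and $\alpha_i(H)\ge\alpha$. The number $X_i$ of fresh posts of $i$ satisfies

$$
\mathbb P(X_i\le\alpha T/2)\le e^{-\alpha T/(20H)}.
$$

*Proof:* Split $\{H+1,\dots,T\}$ into consecutive blocks of length $H$, the last possibly shorter. Let $Y_\ell\in[0,H]$ count the fresh posts of $i$ in block $\ell$. By Proposition 1, the counts with odd index are independent, and so are those with even index. Convexity gives

$$
\mathbb Ee^{-Y_\ell/H}\le\exp\big(-(1-e^{-1})\,\mathbb EY_\ell/H\big).
$$

We have $\mathbb EX_i\ge\alpha(T-H)\ge0.95\,\alpha T$. Cauchy–Schwarz between the two parities then yields

$$
\mathbb Ee^{-X_i/(2H)}\le\exp\Big(-\frac{(1-e^{-1})\,\mathbb EX_i}{2H}\Big)\le e^{-0.3\,\alpha T/H}.
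$$

Markov's inequality completes the proof. ∎

### Proof of Theorem 1 and Corollary 1

Condition (5) implies $T\ge20H$ and $H\sqrt\kappa\le\theta/2$.

For a bot, $u_{c(t)}=t$, so (7) gives $\mathbb E_*Z_i=0$. For a regular agent, each covariance in (7) lies in $[\sigma^2,\sqrt\kappa]$, and each fresh post has coefficient $+1$. A coefficient $-1$ requires $t-u_{c(t)}\ge T-H$, which is possible for at most $H$ values of $t$. Hence

$$
\mathbb E_*Z_i\ge\sigma^2X_i-\theta/2,\qquad i\in\mathcal R. \tag{9}
$$

We exclude at most two events for each account.

- For a bot: that it is not quiet, and that it is quiet with $Z_i\ge\theta/2$.
- For a regular agent: that it is quiet with $Z_i\le\mathbb E_*Z_i-\theta/2$, and, if $\alpha_i(H)\ge\alpha$, that $X_i\le\alpha T/2$.

By Lemmas 1–3 and (5), each of these events has probability at most

$$
\exp\Big(-\frac{\alpha^2\sigma^4T}{14400\,\kappa H}\Big)\le\frac\delta{2n}.
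$$

Outside their union, $\mathcal S\subseteq\mathcal A$ and every bot has $Z_i\le\theta/2$. By (9), every quiet regular agent has $Z_i\ge-\theta$. If its exposure is at least $\alpha$, then

$$
Z_i\ge\alpha\sigma^2T/2-\theta=3\theta/2.
$$

Proposition 2 therefore applies. Accounts outside $\mathcal A$ are correctly declared regular, which proves the theorem.

For the corollary, $\|(I-Q^{11})^{-1}\|_\infty$ is the largest expected hitting time of $\mathcal S$ for the Markov chain $Q$. Markov's inequality gives $[Q^H\mathbf 1_{\mathcal S}]_i\ge1/2$ for all $i$. Apply the theorem with $\alpha=1/2$, $\kappa=k$ and $q=0$. ∎

### Proof of Theorem 2

*The networks.* Take $k-1$ fixed bots, $m=\lfloor n/2\rfloor-k+1\ge n/4$ *candidates*, one *hub*, and $\lceil n/2\rceil-1$ further agents who give weight one to the hub. All initial opinions and inputs are zero.

Say that an agent *listens* to a set of $j$ bots if it has self-weight $1-1/H$ and gives weight $2\alpha/(jH)$ to each of them. Under $P_0$, the hub and all candidates listen to the fixed bots. For each candidate $v$, the law $P_v$ differs in two ways: $v$ is a bot, and the hub listens to all $k$ bots.

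In every case, each regular agent satisfies

$$
[Q^H\mathbf 1_{\mathcal S}]_i\ge2\alpha\big(1-(1-1/H)^{H-1}\big)\ge\alpha .
$$

For $\alpha=1/2$, the matrices are row-stochastic. The hub and its followers then give every bot influence centrality at least $1/(2k)$.

*A moment bound.* An agent listening to $j$ bots has latent opinion $2\alpha a$, where $a$ is a finite weighted sum of independent fair signs. The weights are $(jH)^{-1}(1-1/H)^\tau$, $\tau\ge0$, each repeated $j$ times. Thus $|a|<1$ and, for $j\in\{k-1,k\}$,

$$
\mathbb Ea^2\le\frac1{j(2H-1)}\le\frac4{3kH},\qquad \mathbb Ea^4\le3(\mathbb Ea^2)^2 .
$$

The $\ell$ largest weights sum to at most $1-(1-1/H)^\ell\le1-2^{-\ell}$. The weight vector is therefore weakly majorized by the vector $(1/2,1/4,\dots)$ of the same length. Hence it lies in the convex hull of the signed permutations of that vector [17].

The infinite sum $\sum_{\ell\ge1}\pm2^{-\ell}$ with independent fair signs is uniform on $[-1,1]$. Since $\operatorname{artanh}^2$ is convex, Jensen's inequality gives

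$$
\mathbb E\operatorname{artanh}^2a\le\int_0^1\operatorname{artanh}^2x\,dx=\frac{\pi^2}{12}.
$$

Let $\psi(x)=x\operatorname{artanh}x$. From $|\operatorname{artanh}x|\le|x|/(1-|x|)$ we get $\psi(x)\le x^2(1+|\operatorname{artanh}x|)$. The power series of $\psi$ gives $\psi(2\alpha a)\le4\alpha^2\psi(a)$. By Cauchy–Schwarz,

$$
\mathbb E\psi(2\alpha a)\le4\alpha^2\Big(1+\frac\pi2\Big)\mathbb Ea^2\le\frac{16\alpha^2}{kH}. \tag{10}
$$

*Divergence.* The divergence between two signs with means $x,x'$ is at most its symmetrization, which equals

$$
(x-x')(\operatorname{artanh}x-\operatorname{artanh}x').
$$

This is $\psi(x')$ if $x=0$, and is always at most $2\psi(x)+2\psi(x')$.

Given the past, $P_v$ and $P_0$ differ only in the posts of $v$ and of the hub. Under $P_v$, every conditional mean involved is either zero or of the form $2\alpha a$ above. The chain rule and (10) give

$$
\mathrm{KL}(P_v\,\|\,P_0)\le(1+4)\,T\,\frac{16\alpha^2}{kH}=\frac{80\,\alpha^2T}{kH}. \tag{11}
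$$

*Testing.* Let $E_v$ be the event that the detector returns the fixed bots together with $v$. These events are disjoint, and each is an error under $P_0$. Hence some $v$ has $P_0(E_v)\le\delta/m$, while $P_v(E_v)\ge1-\delta$. By data processing,

$$
\mathrm{KL}(P_v\,\|\,P_0)\ge(1-\delta)\log\frac m\delta-\log2\ge\frac34\log\frac n{4\delta}-\log2\ge\frac14\log\frac n\delta,
$$

where the last step uses $n/\delta\ge32$. Comparing with (11) proves the theorem. ∎
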